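\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,mathrsfs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{pf}{\noindent\textbf{Proof:}\ }{\hfill$\Box$\medskip}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\sY}{\mathscr{Y}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\sW}{\mathscr{W}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bnu}{\boldsymbol{\nu}}
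\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\svd}{\mathrm{svd}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{\bf Limits of coarse space preconditioning for\\
  Generalized Optimized Schwarz Methods:\\
  a product law for rank and iteration count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Claeys recently preconditioned the Generalized Optimized Schwarz Method for
the Helmholtz equation by truncating the singular value decomposition of the
compact part of its scattering operator. We ask how fast GMRes can converge
with the best coarse correction of rank $r$. We work at the continuous level
in dimension $d$, with the Yukawa Dirichlet-to-Neumann map as impedance, on a
fixed Lipschitz partition whose skeleton has a flat piece (on the outer
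boundary if that boundary is absorbing). If $r\geq C_0\kappa^{d-1}$,
$n\geq\log r$ and $n^{d-2}\leq r$, the best worst-case reduction factor per
step over $n$ steps is comparable to the singular value of index $nr$,
uniformly in the wavenumber $\kappa\geq1$ and in the inf-sup constant. The
lower bound covers every correction of rank $r$. The upper bound is an
existence result, with a correction that depends on $n$. For such $r$, a
truncated singular value decomposition accurate to half the inf-sup constant
only reaches an index of order at most $r+(n\log n)^{d-1}$.
\end{abstract}

\section*{Introduction}

Iterative solvers for time-harmonic waves slow down as the frequency grows or
as a resonance is approached. The usual remedy in domain decomposition is a
coarse space, and for overlapping methods many sufficient conditions for fast
convergence are now available, see e.g.\ \cite{CDFGL,FGLL,GST}. Since each
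coarse unknown has a price, one would also like to know what a coarse space of
given dimension can deliver at best. We study this question for a
non-overlapping method.

The Generalized Optimized Schwarz Method (GOSM) \cite{C21,C23,CP} descends from
the algorithm of Despr\'es \cite{Des}. It leads to an equation
$(\Id+\Pi S)\bp=\bff$ on the skeleton of the partition, where $S$ collects the
subdomain solves and $\Pi$ is a non-local exchange operator. Claeys \cite{C26}
observed that $S-i\Id$ is compact and proposed the preconditioner
$(\Id+\Pi S_r)^{-1}$, with $S_r-i\Id$ of rank $r$. His convergence estimate is
smallest when $S_r-i\Id$ is a truncated singular value decomposition (SVD) of
$S-i\Id$. Write $\sigma_j$ for the singular values of $S-i\Id$ and
$\gamma_\star$ for the inf-sup constant of $\Id+\Pi S$. If
$\sigma_{r+1}\leq\gamma_\star/2$, that estimate bounds the GMRes residuals by
\begin{equation}\label{eq:claeys}
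  \frac{\|\br_n\|}{\|\br_0\|}\leq\Big(1+\frac{4}{\gamma_\star}\Big)
  \prod_{j=1}^n\frac{3\sigma_{r+j}}{\gamma_\star}.
\end{equation}
Here the rank and the iteration count enter through their sum.

Estimate \eqref{eq:claeys} rests on a theorem of Moret \cite{Mor}. Related upper
bounds for compact or low rank perturbations are given in \cite{Ble,CSE,HyN}.
As for lower bounds, a perturbation of rank $r$ changes a polynomial of degree
$n$ in an operator by rank at most $nr$, and Huhtanen and Nevanlinna \cite{HuN}
used this for low rank perturbations of normal matrices. On the constructive
side, low rank preconditioners have been designed by pole placement \cite{CR},
and truncations other than the SVD are known to pay off for some positive
definite systems \cite{BA}. To our knowledge, none of these works determines the
best rate achievable with a given rank. In the case of GOSM, the preconditioned
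operator need not be normal and its spectrum is not known.

\medskip
We show that the relevant index is the \emph{product} $nr$. Take as impedance
the Dirichlet-to-Neumann map of $-\Delta+\kappa^2$, which is the reference
choice of \cite{C26}. Let $\kappa\geq1$, and let $\kappa_*\in[0,\kappa]$ be the
absorption parameter of the outer boundary. Assume that the skeleton has a flat
piece, located on the outer boundary if $\kappa_*>0$. Denote by $\cE(n,r)$ the
worst-case relative residual of right preconditioned GMRes after $n$ steps,
minimized over all $S_r$. We prove that
\begin{equation}\label{eq:law}
  \cE(n,r)^{1/n}\;\asymp\;\sigma_{nr}\;\asymp\;
  \frac{\kappa^2}{(nr)^{2/(d-1)}}+\frac{\kappa_*}{(nr)^{1/(d-1)}}
\end{equation}
whenever $r\geq C_0\kappa^{d-1}$, $n\geq\log r$ and $n^{d-2}\leq r$
(Theorem~\ref{thm:law}). The last condition is void for $d=2$ and reads
$n\leq r$ for $d=3$. The constants depend on the partition, which may have cross
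points, but not on $\kappa$, $\kappa_*$ or $\gamma_\star$.

The gap between \eqref{eq:claeys} and \eqref{eq:law} cannot be closed by a
better analysis of the truncated SVD. If moreover
$\sigma_{r+1}\leq\gamma_\star/2$ and $n\leq r^{1/(d-1)}/\log r$, the worst-case
residual of that preconditioner exceeds the optimum by a factor of at least
$(c\,n^{1/(d-1)})^n$ (Corollary~\ref{cor:gap}).

The corrections that attain \eqref{eq:law} merge eigenvalues into multiple ones,
so that one GMRes step removes of the order of $r$ of them. They depend on $n$,
they need not be block diagonal, and we control neither their norm nor the cost
of computing them. Pole placement can be very ill-conditioned \cite{MX}, and
their purpose is to show that the lower bound is sharp.

\medskip
Sections \ref{sec:pb} to \ref{sec:skel} set up the problem, the notation and the
class of preconditioners. Section \ref{sec:sv} bounds the singular values of
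$S-i\Id$ explicitly in $\kappa$. Section \ref{sec:low} contains the lower bounds
for GMRes. In Section \ref{sec:up} we construct the corrections and conclude.

\section{Wave propagation problem}\label{sec:pb}

Let $\Omega\subset\RR^d$, $d\geq2$, be a bounded Lipschitz open set, and put
$m:=d-1$. Given $\kappa\geq1$, $0\leq\kappa_*\leq\kappa$ and $f\in L^2(\Omega)$,
we look for $u\in H^1(\Omega)$ with
\begin{equation}\label{eq:bvp}
  -\Delta u-\kappa^2u=f\ \text{ in }\Omega,\qquad
  \partial_{\boldsymbol n}u-i\kappa_*u=0\ \text{ on }\partial\Omega .
\end{equation}
This problem is assumed uniquely solvable. We fix a partition of $\Omega$ into
non-overlapping Lipschitz subdomains $\Omega_1,\dots,\Omega_J$, with boundaries
$\Gamma_j$ and skeleton $\Sigma=\bigcup_j\Gamma_j$. The lower bounds use the
following hypothesis, which every polyhedral partition satisfies.
\begin{itemize}
\item[\textbf{(F)}] In some Cartesian coordinates there is a cube
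  $\mathcal C=(-2\delta,2\delta)^d$ such that
  $\Gamma_\flat:=\Sigma\cap\mathcal C$ equals $\{x_d=0\}\cap\mathcal C$. If
  $\kappa_*>0$, then $\Gamma_\flat\subset\partial\Omega$.
\end{itemize}
The letters $c,C,C_0,C_1,\dots$ denote positive constants that depend only on
the partition and on this cube, and $a\asymp b$ means $cb\leq a\leq Cb$. All
rates will be expressed through
\[
  \varrho(t):=\kappa^2t^{-2/m}+\kappa_*t^{-1/m}.
\]
Put $s:=2/m$ if $\kappa_*=0$ and $s:=1/m$ otherwise. We shall often use that
\begin{equation}\label{eq:scal}
  1\leq\varrho(\kappa^m)\leq2,\qquad
  a^{-2}\varrho(t)\leq\varrho(at)\leq a^{-s}\varrho(t)\quad\text{for }a\geq1 .
\end{equation}

\section{Function spaces and operators}

We follow the conventions of \cite{C26}. Duality pairings are bilinear, $B^*$
denotes a transpose and $B^\dagger$ a Hilbert space adjoint. On any open set
$\omega$ we use the norm
$\|v\|_{H^1(\omega)}^2=\|\nabla v\|_{L^2(\omega)}^2+\kappa^2\|v\|_{L^2(\omega)}^2$.
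On each subdomain the multiplicative trace inequality gives
\begin{equation}\label{eq:trace}
  \|v\|_{L^2(\Gamma_j)}^2\leq C\|v\|_{L^2(\Omega_j)}\|v\|_{H^1(\Omega_j)}
  \leq C\kappa^{-1}\|v\|_{H^1(\Omega_j)}^2 .
\end{equation}
Let $\HH(\Omega)=\prod_jH^1(\Omega_j)$ and $\HH(\Sigma)=\prod_jH^{1/2}(\Gamma_j)$,
and let $B:\HH(\Omega)\to\HH(\Sigma)$ be the trace map. The restriction maps are
$\cR u=(u|_{\Omega_j})_j$ for $u\in H^1(\Omega)$, and $Rv=(v|_{\Gamma_j})_j$
when $v$ is the trace on $\Sigma$ of such a function. Define
$A,A_+:\HH(\Omega)\to\HH(\Omega)'$ by
\begin{align*}
  \langle A_+u,v\rangle&=\sum_j\int_{\Omega_j}\nabla u_j\cdot\nabla v_j+\kappa^2u_jv_j,\\
  \langle Au,v\rangle&=\langle A_+u,v\rangle-\sum_j\Big(2\kappa^2\int_{\Omega_j}u_jv_j
  +i\kappa_*\int_{\Gamma_j\cap\partial\Omega}u_jv_j\Big).
\end{align*}
By \eqref{eq:trace}, $\|A\|\leq C$. The \emph{Yukawa lifting} of
$v\in\HH(\Sigma)$ is the $u\in\HH(\Omega)$ with $Bu=v$ and
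$-\Delta u_j+\kappa^2u_j=0$ in each $\Omega_j$. We set $\|v\|:=\|u\|$ and define
the impedance $T:\HH(\Sigma)\to\HH(\Sigma)'$ by $B^*Tv=A_+u$. This operator is
called $T_+$ in \cite{C26}. The space $\sH:=\HH(\Sigma)'$ carries the dual norm
$\|\bp\|^2=\langle T^{-1}\bp,\overline{\bp}\rangle$. Then $A_+$, $T$ and $B^*$
are isometries, $\|B\|=1$ and $T^{-1}=BA_+^{-1}B^*$.

\medskip
The singular values of a bounded operator $Y$ are characterized as follows:
$\sigma_k(Y)\leq a$ if and only if $\|Yx\|\leq a\|x\|$ on a closed subspace of
codimension less than $k$. The next classical inequality is used in both the
lower and the upper bound.

\begin{lem}\label{lem:det}
If $X$ has finite rank and $\Id-X$ is invertible, then for all $k\geq1$
\[
  \sigma_k\big((\Id-X)^{-1}\big)^k\leq|\det(\Id-X)|^{-1}\prod_j(1+\sigma_j(X)).
\]
\end{lem}
\begin{pf}
In finite dimension, $|\det(\Id-X)|$ is the product of the numbers
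$\sigma_j(\Id-X)$. Bound all of them but the $k$ smallest by $1+\sigma_j(X)$. In
general, $(\Id-X)^{-1}$ is the orthogonal sum of a matrix and an identity, and
the right hand side is at least $1$.
\end{pf}

We say that a compact operator $Y$ has \emph{profile} $N$ if
$\sigma_j(Y)\leq(N/j)^2$ for $1\leq j\leq N$. We then write $Y=Y_1+Y_2$, where
$Y_1$ is an SVD of $Y$ truncated at rank $N$. Since $N^N\leq e^NN!$,
\begin{equation}\label{eq:profile}
  \|Y_2\|\leq1,\qquad\prod_{j\leq N}(N/j)^2\leq e^{2N},\qquad
  \prod_j(1+\sigma_j(Y_1))\leq e^{3N}.
\end{equation}

\section{Skeleton formulation}\label{sec:skel}

The exchange and scattering operators are
\[
  \Pi=2TR(R^*TR)^{-1}R^*-\Id,\qquad S=\Id+2iTB(A-iB^*TB)^{-1}B^* .
\]
We take the following facts from \cite[Section 4]{C26}, see also \cite{C23}. The
operator $A-iB^*TB$ is invertible and $\|S\|\leq1$ on $\sH$. The operator $\Pi$
is unitary, $\Pi^2=\Id$ and $\Pi TR=TR$. Problem \eqref{eq:bvp} is equivalent to
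\begin{equation}\label{eq:skel}
  L\bp=\bff,\qquad L:=\Id+\Pi S,\qquad\bff:=-2i\Pi TB(A-iB^*TB)^{-1}f,
\end{equation}
and $L$ is invertible. We set $\gamma_\star=\|L^{-1}\|^{-1}$.

Call a bounded operator $S_r$ \emph{admissible} if $\rank(S_r-i\Id)\leq r$ and
$P:=\Id+\Pi S_r$ is invertible. Whether $P^{-1}$ is applied on the left or on
the right, the residual $\br_n=\bff-L\bp_n$ of GMRes has the form
$q(LP^{-1})\br_0$, where $q$ lies in the set $\mathcal P_n$ of polynomials of
degree at most $n$ with $q(0)=1$. Define
\[
  \cE_n(S_r):=\sup_{\bb\neq0}\ \min_{q\in\mathcal P_n}
  \frac{\|q(LP^{-1})\bb\|}{\|\bb\|},\qquad
  \cE(n,r):=\inf_{S_r\text{ admissible}}\cE_n(S_r).
\]
Thus $\cE_n(S_r)$ is the worst value of $\|\br_n\|/\|\br_0\|$ for right
preconditioning. It is a lower bound for the same quantity under left
preconditioning, which is the one estimated in \eqref{eq:claeys}.

For $r=0$ we have $P=P_0:=\Id+i\Pi$, and $P_0/\sqrt2$ is unitary. Put
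\[
  K:=LP_0^{-1}-\Id=\Pi(S-i\Id)P_0^{-1},\qquad\text{so that}\quad
  \sigma_j(K)=\sigma_j(S-i\Id)/\sqrt2 .
\]

\begin{lem}\label{lem:class}
As $S_r$ ranges over the admissible operators, $LP^{-1}$ ranges over all
invertible operators of the form $\Id+K+F$ with $\rank F\leq r$.
\end{lem}
\begin{pf}
Given $S_r$, take $F=LP^{-1}(P_0-P)P_0^{-1}$. Conversely, let $L'=\Id+K+F$ be
invertible. Take $P=L'^{-1}L=P_0-L'^{-1}FP_0$ and $S_r=i\Id+\Pi(P-P_0)$.
\end{pf}

In the same way, $P^{-1}L$ ranges over the invertible perturbations of rank at
most $r$ of $P_0^{-1}L$, which is unitarily equivalent to $\Id+K$. So
$\cE(n,r)$ is also the optimum for left preconditioning, if one measures the
preconditioned residual. We shall also need the action of $S$ on approximate
solutions.

\begin{lem}\label{lem:graph}
If $u\in\HH(\Omega)$ and $Au=B^*\bnu+g$ with $\bnu\in\sH$ and $g\in L^2(\Omega)$,
then
\[
  \|S(\bnu-iTBu)-(\bnu+iTBu)\|\leq C\|g\|_{L^2(\Omega)} .
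\]
\end{lem}
\begin{pf}
If $g=0$, then $(A-iB^*TB)u=B^*(\bnu-iTBu)$ and the left hand side vanishes. In
general, extend $g$ by zero and let $w$ be the outgoing solution of
$-\Delta w-\kappa^2w=g$ in $\RR^d$. The free resolvent estimate \cite{Agm} gives
$\|w\|_{H^1(\Omega)}\leq C\|g\|_{L^2}$ for $\kappa\geq1$. The functional
$A\cR w-g$ vanishes on $\ker B$, so it equals $B^*\bnu'$ with
$\|\bnu'\|\leq C\|g\|_{L^2}$. Apply the first case to $u-\cR w$ and $\bnu-\bnu'$,
and use $\|S\|\leq1$.
\end{pf}

\section{Singular value decay}\label{sec:sv}

The goal of this section is the bound $\sigma_j(S-i\Id)\leq C\varrho(j)$.
Hypothesis (F) is not used. As $S$ is block diagonal, we work on one subdomain
$\omega$ with boundary $\Gamma$. Put $\dd(x)=\dist(x,\Gamma)$ and
$W=e^{-\kappa\dd/2}$. Since $|\{\dd<t\}|\leq C(t+t^d)$, we have
$\|W\|_{L^2(\RR^d)}^2\leq C/\kappa$. Let $\sY$ be the subspace of
$H^1(\RR^d\setminus\Gamma)$ formed by the solutions of $-\Delta y+\kappa^2y=0$
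in $\RR^d\setminus\Gamma$. The first lemma combines the inequalities of
Poincar\'e and Caccioppoli, in the manner of \cite{BH}.

\begin{lem}\label{lem:yuk}
For $0<h\leq1/\kappa$ there is a closed subspace $\sY_h\subset\sY$ of
codimension at most $Ch^{-m}$ on which $\|y/W\|_{L^2(\RR^d)}\leq Ch\|y\|_{\sY}$.
\end{lem}
\begin{pf}
Extend $y|_\omega$ and $y|_{\RR^d\setminus\overline\omega}$ to $H^1(\RR^d)$ by
fixed extension operators. Require both extensions to have zero mean on the
$O(h^{-m})$ cubes of a grid of step $h$ that meet $\{\dd<h\}$. Poincar\'e's
inequality gives $\|y\|_{L^2(\dd<h)}\leq Ch\|y\|_\sY$.

If $\vartheta$ is real, bounded, Lipschitz and zero on $\Gamma$, testing the
equation with $\vartheta^2\overline y$ gives
\begin{equation}\label{eq:agmon}
  \|\nabla(\vartheta y)\|_{L^2}^2+\kappa^2\|\vartheta y\|_{L^2}^2
  =\|y\nabla\vartheta\|_{L^2}^2 .
\end{equation}
For $\vartheta=\min(\dd,1/\kappa)$ this yields
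$\|\vartheta\nabla y\|_{L^2}\leq2\|y\|_{L^2(\dd\leq1/\kappa)}$. Take a Whitney
decomposition of $\RR^d\setminus\Gamma$ into cubes whose diameter lies between
$c$ and $1/4$ times their distance to $\Gamma$. At most
$C\sum_{l\geq0}(2^lh)^{-m}\leq Ch^{-m}$ of them meet $\{h\leq\dd\leq1/\kappa\}$,
and we require $y$ to have zero mean on these. Then
\[
  \|y\|_{L^2(h\leq\dd\leq1/\kappa)}\leq\tfrac14\|\vartheta\nabla y\|_{L^2}
  \leq\tfrac12\|y\|_{L^2(\dd\leq1/\kappa)},
\]
and therefore $\|y\|_{L^2(\dd\leq1/\kappa)}\leq Ch\|y\|_\sY$.

Finally take $\vartheta=\min(\kappa\dd,1)\,e^{\kappa\min(\dd,t)/2}$. We have
$|\nabla\vartheta|\leq\kappa\vartheta/2$ where $\dd>1/\kappa$, and
$|\nabla\vartheta|\leq3\kappa$ elsewhere. Hence \eqref{eq:agmon} gives
$\|\vartheta y\|_{L^2}^2\leq12\|y\|^2_{L^2(\dd\leq1/\kappa)}$. Let $t\to\infty$.
\end{pf}

To pass from Yukawa to Helmholtz solutions we use Matsaev's weak type estimate
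for triangular truncation \cite{GK}, whose proof we include in the case needed.

\begin{lem}\label{lem:res}
There is a bounded operator $Z$ on $L^2(\RR^d)$ with
$\sigma_j(Z)\leq1+C\kappa^m/j$, such that $\kappa^2Wz=Zg$ whenever
$z\in H^2(\RR^d)$, $g\in L^2(\RR^d)$ and $-\Delta z-\kappa^2z=Wg$.
\end{lem}
\begin{pf}
Write $x=(x',x_d)$, with dual variables $(\eta,\zeta)$, and put
$\tau=|\kappa^2-|\eta|^2|^{1/2}$. Note that $Wg\in L^1\cap L^2$ and
$\int_{|\eta|<2\kappa}\tau^{-1}d\eta\leq C\kappa^{m-1}$. We split $z$ into three
parts according to the size of $|\eta|$.

For $|\eta|>\kappa$, the map $Wg\mapsto\kappa^2z$ is the Fourier multiplier
$\kappa^2/(\zeta^2+\tau^2)$. On $|\eta|>2\kappa$ it is bounded by $1$. On
$\kappa<|\eta|<2\kappa$ it is positive with integral at most $C\kappa^{m+1}$.
After multiplication by $W$ on both sides, this second part is a positive
operator of trace at most $C\kappa^{m+1}\|W\|_{L^2}^2\leq C\kappa^m$.

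For almost every $|\eta|<\kappa$, the partial Fourier transform
$\hat z(\eta,\cdot)$ lies in $H^2(\RR)$, and so
\[
  \hat z(\eta,x_d)=-\int_{-\infty}^{x_d}\tau^{-1}\sin(\tau(x_d-t))\,
  \widehat{Wg}(\eta,t)\,dt .
\]
The third part of $Z$ is thus $\frac i2(V_+-V_-)$, where $V_\pm$ has kernel
$1_{x_d>y_d}X_\pm(x,y)$ and
\[
  X_\pm(x,y)=\frac{\kappa^2W(x)W(y)}{(2\pi)^m}\int_{|\eta|<\kappa}
  e^{i\eta\cdot(x'-y')\pm i\tau(x_d-y_d)}\,\frac{d\eta}{\tau}.
\]
Drop the sign. The operator $X$ is positive with $\tr X\leq C\kappa^m$, and $V$
is Hilbert--Schmidt with $V+V^\dagger=X$. The support of its kernel gives
$\tr V^l=0$ for $l\geq2$, so the regularized determinant $\det_2(\Id+tV)$ equals
$1$. Recall that
$\det_2((\Id+V_1)(\Id+V_2))=\det_2(\Id+V_1)\det_2(\Id+V_2)e^{-\tr V_1V_2}$, see
\cite[Chapter 9]{Sim}. For $t>0$ we get
\[
  \det(\Id+t^2V^\dagger V)\leq\det(\Id+tX+t^2V^\dagger V)
  =\det\big((\Id+tV^\dagger)(\Id+tV)\big)=e^{t\tr X}.
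\]
The choice $t=1/\sigma_j(V)$ gives $\sigma_j(V)\leq\tr X/(j\log2)$. Adding the
three parts proves the lemma.
\end{pf}

\begin{prop}\label{prop:sv}
There is $C_1\geq1$ such that $\sigma_j(S-i\Id)\leq C_1\varrho(j)$ for all
$j\geq1$. In particular $K/(C_1\varrho(N))$ has profile $N$, for every $N\geq1$.
\end{prop}
\begin{pf}
All operators are restricted to the block $\omega$, and functions on $\omega$
are extended by zero. Given $\bp$, let $u=(A-iB^*TB)^{-1}B^*\bp$ and
$\bnu=\bp+iTBu$. Then $Au=B^*\bnu$ and $2iTBu=S\bp-\bp$. Hence
$\|Bu\|\leq\|\bp\|$ and $(S-i\Id)\bp=(1-i)(\bnu-TBu)$. Let $u_1\in\sY$ be the
Yukawa lifting of $Bu$. For $v\in H^1(\omega)$,
\begin{equation}\label{eq:green}
  \langle\bnu-TBu,Bv\rangle=\langle A_+(u-u_1),v\rangle-2\kappa^2\int_\omega uv
  -i\kappa_*\int_{\Gamma\cap\partial\Omega}u_1v .
\end{equation}
Put $z=(-\Delta+\kappa^2)^{-1}u\in H^2(\RR^d)$ and
$y=u-2\kappa^2z=-\Delta z-\kappa^2z$. The function $w=y-u_1$ lies in
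$H^1(\RR^d)$. By \eqref{eq:green}, for all $v\in H^1(\RR^d)$,
\[
  \int_{\RR^d}\nabla w\cdot\nabla v+\kappa^2wv
  =\langle\bnu-TBu,Bv\rangle+i\kappa_*\int_{\Gamma\cap\partial\Omega}u_1v .
\]
The right hand side depends only on $v|_\Gamma$ and is at most
$C\|\bp\|\|v\|_{H^1}$ in modulus. So $y\in\sY$ and $\|y\|_\sY\leq C\|\bp\|$.

Let $h\leq1/\kappa$, and require $u_1,y\in\sY_h$. Lemma \ref{lem:res} then gives
$Wu=(W^2+2Z)(y/W)$. Require also that $y/W$ lie in a subspace of codimension at
most $\kappa^m$ on which $Z$ has norm at most $C$. These are $O(h^{-m})$ linear
conditions on $\bp$, and they imply $\|Wu\|_{L^2}\leq Ch\|\bp\|$.

Now take for $v$ in \eqref{eq:green} a Yukawa lifting that belongs to $\sY_h$.
The first term on the right vanishes because $B(u-u_1)=0$. The second is at most
$2\kappa^2\|Wu\|_{L^2}\|v/W\|_{L^2}\leq C\kappa^2h^2\|\bp\|\|Bv\|$. By
\eqref{eq:trace} and Lemma \ref{lem:yuk}, the third is at most
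$C\kappa_*h\|\bp\|\|Bv\|$. Both $\bp$ and $Bv$ range over subspaces of
codimension $O(h^{-m})$. Collecting the blocks, we find $C'$ such that
\[
  \sigma_j(S-i\Id)\leq C(\kappa^2h^2+\kappa_*h)\qquad\text{for }j\geq C'h^{-m}.
\]
If $j\geq C'\kappa^m$, take $h=(C'/j)^{1/m}$. Otherwise $\varrho(j)\geq c$, and
$\|S-i\Id\|\leq2$ suffices. The last assertion follows from \eqref{eq:scal}.
\end{pf}

\section{Lower bounds for GMRes}\label{sec:low}

We assume (F) throughout this section. We first build a large space of traces on
which $K$ acts as an explicit Fourier multiplier, up to exponentially small
errors. We then choose in that space a residual which the coarse correction does
not see during $n$ steps.

\subsection{Wave packets}

Fix $\theta=\max(32,23e^2/\delta)$. For an integer $M\geq\kappa$, put
\[
  \xi=\theta M,\qquad Q=[\xi,2\xi]^m,\qquad N=M^m,\qquad
  \lambda=\varrho(N)\in[M^{-2},2].
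\]
Let $\sA$ be the algebra of bounded holomorphic functions on the set of
$\eta\in\CC^m$ with $\dist(\eta_l,[\xi,2\xi])<\xi/10$ for all $l$, with the
supremum norm $\|\cdot\|_\infty$. On this set
$\mathrm{Re}(\eta\cdot\eta\pm\kappa^2)\geq\xi^2/2$. So the functions
$\mu_\pm=(\eta\cdot\eta\pm\kappa^2)^{1/2}$ belong to $\sA$, with
$\mathrm{Re}\,\mu_\pm\geq\xi/2$ and $|\mu_\pm|\leq C\xi$. Define
\[
  \Lambda=\frac{\mu_--i\kappa_*}{\mu_+},\qquad
  \fs=\frac{\Lambda+i}{\Lambda-i},\qquad
  \fs^\sharp(\eta)=\overline{\fs(\overline\eta)},\qquad
  \fk=\frac{\fs-i}{1+i}=-i\,\frac{\Lambda-1}{\Lambda-i}.
\]
We have $|\Lambda-1|\leq4\kappa^2/\xi^2+2\kappa_*/\xi\leq\lambda/8$. Hence
$1\leq|\Lambda-i|\leq2$ and $\|\fk\|_\infty\leq\lambda/8$.

Let $\sV\subset L^2(\RR^m)$ consist of the functions whose (unitary) Fourier
transform is
\[
  \hat\phi(\eta)=1_Q(\eta)\,t(w_1,\dots,w_m)\prod_{l=1}^m(1-w_l)^M,\qquad
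  w_l=e^{2\pi i\eta_l/\xi},
\]
where $t$ is a polynomial of degree less than $M$ in each variable. Then
$\dim\sV=N$. On $Q$, $\hat\phi$ is a trigonometric polynomial that vanishes to
order $M$ on $\partial Q$. Parseval's identity gives
\begin{equation}\label{eq:bern}
  \|\partial_l^j\hat\phi\|_{L^2(\RR^m)}\leq(4\pi/\theta)^j\|\phi\|\quad(j\leq M),
  \qquad\sup|\hat\phi|^2\leq2^mN|Q|^{-1}\|\phi\|^2 .
\end{equation}
Fix a real $\chi\in\mathscr C_0^\infty(\mathcal C)$, even in $x_d$ and equal to
$1$ on $[-\delta,\delta]^d$. For $\psi\in L^2(\RR^m)$, let $\cJ\psi\in\sH$ have
$j$-th component $M^{1/2}\chi\psi1_{\Gamma_\flat}$ if
$\Gamma_\flat\subset\Gamma_j$, and $0$ otherwise. We write $g(D)$ for the
Fourier multiplier with symbol $g$.

\begin{lem}\label{lem:pack}
Let $\phi\in\sV$, $g\in\sA$, $\psi=g(D)\phi$ and
$\varepsilon=e^{-M}\|g\|_\infty\|\phi\|$. Write $\approx$ for equality up to an
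error of norm at most $C\varepsilon$. Then
\begin{gather*}
  c\|\psi\|-C\varepsilon\leq\|\cJ\psi\|\leq C\|g\|_\infty\|\phi\|,\qquad
  P_0^{-1}\cJ\psi\approx(1+i)^{-1}\cJ\psi,\\
  S\cJ\psi\approx\cJ\fs(D)\psi,\qquad
  S^\dagger\cJ\psi\approx\cJ\fs^\sharp(D)\psi,\qquad
  K\cJ\psi\approx\cJ\fk(D)\psi .
\end{gather*}
\end{lem}
\begin{pf}
Cauchy's estimates give $|\partial_l^jg|\leq(10/\theta)^j\|g\|_\infty$ on $Q$
for $j\leq M$. With \eqref{eq:bern} and Leibniz's rule, we get
$\|x_l^M\psi\|\leq(23/\theta)^M\|g\|_\infty\|\phi\|$. Thus
\begin{equation}\label{eq:loc}
  \|g(D)\phi\|_{L^2(|x_l|\geq\delta)}\leq e^{-2M}\|g\|_\infty\|\phi\|,
  \qquad1\leq l\leq m.
\end{equation}
The functions $U_\pm=M^{1/2}e^{-|x_d|\mu_\pm(D)}\psi$ solve
$(-\Delta\pm\kappa^2)U_\pm=0$ for $x_d\neq0$. For each $x_d$, apply
\eqref{eq:loc} to the symbols of $U_\pm$ and $\nabla U_\pm$. For
$|x_d|\geq\delta$, use instead $|e^{-|x_d|\mu_\pm}|\leq e^{-2M}$. As
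$M^{3/2}e^{-2M}\leq Ce^{-M}$, we find that $U_\pm$ and $\nabla U_\pm$ have $L^2$
norm at most $C\varepsilon$ on $\{|x_d|<2\delta\}\setminus[-\delta,\delta]^d$.

Each half of $\mathcal C\setminus\Gamma_\flat$ lies in a single subdomain or
outside $\Omega$, and at least one lies in a subdomain. Put
$u_\pm=\cR(\chi U_\pm)$. Then $v:=Bu_+=Bu_-$ is in the range of $R$. Since
$\partial_d\chi=0$ on $\Gamma_\flat$, Green's formula gives
\begin{equation}\label{eq:upm}
  A_+u_+=B^*\cJ\mu_+(D)\psi+f_+,\qquad
  Au_-=B^*\cJ(\mu_+\Lambda)(D)\psi+f_-,
\end{equation}
where $f_\pm=-[\Delta,\chi]U_\pm$ has $L^2$ norm at most $C\varepsilon$.

The first identity shows that $\|\cJ\mu_+(D)\psi\|\approx\|u_+\|$. By
Plancherel's theorem, $\|U_+\|_{H^1(\RR^d)}$ and
$\|\partial_dU_+\|_{L^2(0<x_d<\delta)}$ are both comparable to
$\|\mu_+(D)\psi\|$. Hence
$c\|\mu_+(D)\psi\|-C\varepsilon\leq\|u_+\|\leq C\|\mu_+(D)\psi\|$. Applying
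$TBA_+^{-1}$ to the same identity gives $Tv\approx\cJ\mu_+(D)\psi$, and we know
that $\Pi Tv=Tv$. Replace $g$ by $g/\mu_+$, which does not increase
$\varepsilon$. We obtain the norm bounds and $\Pi\cJ\psi\approx\cJ\psi$. The
claim on $P_0^{-1}=(\Id-i\Pi)/2$ follows.

By the second identity in \eqref{eq:upm} and Lemma \ref{lem:graph},
\[
  S\cJ\big(\mu_+(\Lambda-i)\big)(D)\psi\approx\cJ\big(\mu_+(\Lambda+i)\big)(D)\psi .
\]
Replacing $g$ by $g/(\mu_+(\Lambda-i))$ proves the claim on $S$, and then the
claim on $K=\Pi(S-i\Id)P_0^{-1}$. Finally, the bilinear form of $T^{-1}S$ is
symmetric, so $S^\dagger\bp=\overline{S\overline{\bp}}$. Thus $S^\dagger$ is
obtained by changing $i$ into $-i$ in the definitions of $S$ and $A$, and the
same proof applies to it.
\end{pf}

GMRes converges slowly for the multiplier $\fk(D)$, even if the initial residual
must satisfy $N/2$ linear conditions. The next lemma states this in a form that
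tolerates errors.

\begin{lem}\label{lem:crit}
There is $C_2$ with the following property. Let $n\geq1$ and
$M\geq\max(\kappa,C_2n)$. Let $K'$ be a bounded operator on $\sH$, and
$\sW\subset\sV$ a subspace of dimension at least $N/2$ such that
\begin{equation}\label{eq:hyp}
  \|K'^j\cJ\phi-\cJ\fk^j(D)\phi\|\leq e^{-M/4}\lambda^j\|\phi\|
  \qquad(\phi\in\sW,\ 0\leq j\leq n).
\end{equation}
Then there is $\bb\neq0$ such that $\|q(\Id+K')\bb\|\geq(c\lambda)^n\|\bb\|$ for
all $q\in\mathcal P_n$.
\end{lem}
\begin{pf}
We first find $\phi\in\sW$ with a spread out Fourier transform. Let
$\phi_1,\dots,\phi_{N'}$ be an orthonormal basis of $\sW$, and
$h=\sum_j|\hat\phi_j|^2$. Then $\int_Qh=N'$, and $h\leq CN'/|Q|$ by
\eqref{eq:bern}. A combination $\phi$ of the $\phi_j$ with independent standard
complex Gaussian coefficients satisfies
\[
  \EE\int_Q|\hat\phi|=\frac{\sqrt\pi}{2}\int_Qh^{1/2}\geq c\sqrt{N'|Q|},
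  \qquad\EE\|\phi\|\leq\sqrt{N'}.
\]
So some $\phi\in\sW$ has $\|\phi\|=1$ and $\int_Q|\hat\phi|\geq2c_1|Q|^{1/2}$,
with a constant $c_1>0$. By the Cauchy--Schwarz inequality, the set
$G=\{\eta\in Q:|\hat\phi|\geq c_1|Q|^{-1/2}\}$ has measure at least $c_1^2|Q|$.

On $Q$, the symbols depend only on $t=|\eta|\asymp\xi$, and
\[
  \frac{d}{dt}\mathrm{Re}\,\Lambda=\frac{2\kappa^2t}{\mu_-\mu_+^3},\qquad
  \frac{d}{dt}\mathrm{Im}\,\Lambda=\frac{\kappa_*t}{\mu_+^3}.
\]
It follows that
$|\fk(t)-\fk(t')|\geq c|\Lambda(t)-\Lambda(t')|\geq c\lambda|t-t'|/\xi$. Hence
$|\{\eta\in Q:|\fk-z|\leq a\lambda\}|\leq Ca|Q|$ for all $z\in\CC$ and $a>0$.
The mean of $\log|\fk-z|$ over $G$ is therefore at least $\log(c\lambda)$. For
$|z|\geq\lambda$ we also have $|\fk-z|\geq|z|/2$. In all cases
\begin{equation}\label{eq:pot}
  \frac1{|G|}\int_G\log|\fk-z|\,d\eta\geq\log\big(c(\lambda+|z|)\big).
\end{equation}

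Let $p(x)=\sum_jp_jx^j=a\prod_j(x-z_j)$ be nonzero of degree at most $n$, and put
$[p]=|a|\prod_j(\lambda+|z_j|)$. Then
$\|p(\fk)\|_\infty\leq\sum_j|p_j|\lambda^j\leq[p]$. By \eqref{eq:pot} and
Jensen's inequality, $\|p(\fk)\hat\phi\|_{L^2(G)}\geq c^n[p]$. Put $\bb=\cJ\phi$,
so that $\|\bb\|\leq C$. Lemma \ref{lem:pack} and \eqref{eq:hyp} give
\begin{equation}\label{eq:indep}
  \|p(K')\bb\|\geq\big(c^n-Ce^{-M}-e^{-M/4}\big)[p]\geq\tfrac12c^n[p]
\end{equation}
if $C_2$ is large enough. For $p(x)=q(1+x)$ with $q\in\mathcal P_n$, we have
$p(-1)=1$. As $\lambda+|z|\geq\frac\lambda2|1+z|$ and $\lambda\leq2$, this
implies $[p]\geq(\lambda/2)^n$.
\end{pf}

\subsection{Arbitrary coarse spaces}

To verify \eqref{eq:hyp}, we must control how the errors of Lemma \ref{lem:pack}
propagate. A norm estimate would lose a factor $\|K\|/\lambda$ at each step. The
next lemma shows that such growth only occurs in few directions.

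\begin{lem}\label{lem:prop}
Let $Y$ have profile $N$. For $w=(w_0,\dots,w_{n-1})\in\sH^n$ define $z_0=0$ and
$z_{j+1}=Yz_j+w_j$. There is a subspace of $\sH^n$ of codimension at most $N/4$
on which $\max_{j\leq n}\|z_j\|\leq2^ne^{12n}\|w\|$.
\end{lem}
\begin{pf}
Put $\tilde z=(2^{-j}z_j)_{j=1}^n$ and $\tilde w=(2^{-j}w_{j-1})_{j=1}^n$. If
$\Theta$ is the nilpotent shift of $\CC^n$, then
$(\Id-\frac12\Theta\otimes Y)\tilde z=\tilde w$. The operator
$H=(\Id-\frac12\Theta\otimes Y_2)^{-1}$ has norm at most $2$, and
$\tilde z=(\Id-X)^{-1}H\tilde w$ with $X=\frac12H(\Theta\otimes Y_1)$. Now $X$ is
nilpotent of finite rank, so $\det(\Id-X)=1$. By \eqref{eq:profile},
$\prod_j(1+\sigma_j(X))\leq e^{3nN}$. Lemma \ref{lem:det} with
$k=\lceil N/4\rceil$ gives $\sigma_k((\Id-X)^{-1})\leq e^{12n}$. It remains to
note that $\|H\tilde w\|\leq\|w\|$.
\end{pf}

\begin{thm}\label{thm:low}
Assume (F). For all $n\geq1$ and $r\geq0$,
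\[
  \cE(n,r)\geq\Big(c\,\varrho\big(nr+n^{d-1}+\kappa^{d-1}\big)\Big)^n .
\]
\end{thm}
\begin{pf}
Let $S_r$ be admissible, and write $LP^{-1}=\Id+K+F$ with $\rank F\leq r$. Put
$t=nr+n^m+\kappa^m$ and $M=\lceil at^{1/m}\rceil$, where the constant
$a\geq\max(4,C_2)$ is chosen below. Then $M\geq\kappa$, $M\geq an$ and
$nr\leq N/4$.

By Proposition \ref{prop:sv}, $Y=K/(C_1\lambda)$ has profile $N$. The symbol
$y=\fk/(C_1\lambda)$ satisfies $\|y\|_\infty\leq1$. For $\phi\in\sV$, the vectors
$z_j=Y^j\cJ\phi-\cJ y^j(D)\phi$ obey the recurrence of Lemma \ref{lem:prop}, with
\[
  w_j=Y\cJ y^j(D)\phi-\cJ y^{j+1}(D)\phi,\qquad\|w_j\|\leq CM^2e^{-M}\|\phi\| .
\]
Let $\sW$ be the set of $\phi\in\sV$ for which $w$ lies in the subspace given by
that lemma and $FK^j\cJ\phi=0$ for $0\leq j<n$. Then
$\dim\sW\geq N-N/4-nr\geq N/2$. For $\phi\in\sW$ and $j\leq n$, we have
$(K+F)^j\cJ\phi=K^j\cJ\phi$, and so
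\[
  \|(K+F)^j\cJ\phi-\cJ\fk^j(D)\phi\|=(C_1\lambda)^j\|z_j\|
  \leq C^nM^2e^{-M}\lambda^j\|\phi\| .
\]
Here $C$ does not depend on $a$. Since $M\geq an$, a large enough $a$ gives
\eqref{eq:hyp} for $K'=K+F$. Lemma \ref{lem:crit} yields
$\cE_n(S_r)\geq(c\lambda)^n$, and $\lambda\geq c\varrho(t)$ by \eqref{eq:scal}.
\end{pf}

The bound persists for physical sources and a zero initial guess. Indeed, by
\eqref{eq:indep} the vectors $K'^j\bb$, $0\leq j\leq n$, are linearly
independent, so the GMRes residual is continuous at $\bb$. The right hand sides
$\bff$ of \eqref{eq:skel} with $f\in L^2(\Omega)$ are dense in $\sH$, because
$(A-iB^*TB)^{-1}B^*$ is injective.

\begin{cor}\label{cor:sv}
Assume (F). Then $\sigma_j(S-i\Id)\geq c\varrho(j+\kappa^m)$ for all $j\geq1$.
\end{cor}
\begin{pf}
If $\sigma_j(K)\geq1$, use \eqref{eq:scal}. Otherwise let $-F$ be an SVD of $K$
truncated at rank $j-1$. Lemma \ref{lem:class} and the polynomial $q(x)=1-x$
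give $\cE(1,j-1)\leq\sigma_j(K)$.
\end{pf}

In the plane, no coarse space changes the order of superlinear convergence.

\begin{cor}
Assume (F) and $d=2$. For fixed $\kappa,\kappa_*$ and any fixed admissible
$S_r$, we have $\log\cE_n(S_r)=-s\,n\log n+O(n)$ as $n\to\infty$. Here $s=2$ if
$\kappa_*=0$, and $s=1$ otherwise.
\end{cor}
\begin{pf}
The lower bound is Theorem \ref{thm:low}. Moret's theorem \cite{Mor} gives
$\cE_n(S_r)\leq\|PL^{-1}\|^n\prod_{j\leq n}\sigma_j(K+F)$, and
$\sigma_{j+r}(K+F)\leq C_1\varrho(j)$.
\end{pf}

\subsection{Truncated singular value decomposition}

Let $S_r^\svd=i\Id+(S-i\Id)E$, where $E$ is the orthogonal projection onto $r$
leading right singular vectors of $S-i\Id$. This is the choice made in
\cite{C26}. Its coarse space is almost orthogonal to all wave packets once $N$
is a large multiple of $r+\kappa^m$, so the $nr$ conditions of the previous
proof are not needed.

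\begin{thm}\label{thm:svd}
Assume (F) and $\sigma_{r+1}(S-i\Id)\leq\gamma_\star/2$. For all $n\geq1$,
\[
  \cE_n(S_r^\svd)\geq
  \Big(c\,\varrho\big(r+(n\log2n)^{d-1}+\kappa^{d-1}\big)\Big)^n .
\]
\end{thm}
\begin{pf}
Put $\sigma=\sigma_{r+1}(S-i\Id)$, $t=r+(n\log2n)^m+\kappa^m$ and
$M=\lceil at^{1/m}\rceil$, with $a$ a large constant. Corollary \ref{cor:sv}
gives $\sigma\geq c\varrho(t)$, while $\lambda\leq\varrho(t)/a$. So we may assume
that $M^{-2}\leq\lambda\leq\sigma/2$.

Fix $\phi\in\sV$ with $\|\phi\|=1$, and let
$\beta=\sup\{\|E\cJ g(D)\phi\|:\|g\|_\infty\leq1\}$, which is finite. The
operator $H=(S-i\Id)^\dagger(S-i\Id)$ satisfies $\|EHx\|\geq\sigma^2\|Ex\|$. By
Lemma \ref{lem:pack}, $H\cJ g(D)\phi\approx\cJ(hg)(D)\phi$ with
$h=(\fs^\sharp+i)(\fs-i)$, and $\|h\|_\infty\leq\lambda^2\leq\sigma^2/4$. Hence
$\sigma^2\beta\leq\sigma^2\beta/4+Ce^{-M}$, which gives $\beta\leq CM^4e^{-M}$.

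Since $\|L-P\|=\sigma$, the operator $P$ is invertible, and
$K':=LP^{-1}-\Id$ has norm at most $\sigma/(\gamma_\star-\sigma)\leq1$. Moreover
$K'-K=-(\Id+K')\Pi(S-i\Id)EP_0^{-1}$. Lemma \ref{lem:pack} and the bound on
$\beta$ now give
\[
  \|K'\cJ g(D)\phi-\cJ(\fk g)(D)\phi\|\leq CM^4e^{-M}\|g\|_\infty .
\]
By telescoping, for $j\leq n$,
\[
  \|K'^j\cJ\phi-\cJ\fk^j(D)\phi\|\leq CnM^4e^{-M}\leq CnM^{2n+4}e^{-M}\lambda^j .
\]
As $M\geq an\log2n$, this implies \eqref{eq:hyp} with $\sW=\sV$ when $a$ is large
enough. Lemma \ref{lem:crit} concludes the proof.
\end{pf}

\section{Optimal preconditioning strategy}\label{sec:up}

We now construct corrections that match Theorem \ref{thm:low}. On an invariant
subspace of dimension about $nr$, a perturbation of rank $r$ can lower the
degree of the minimal polynomial to about $n$. This is the principle of deadbeat
control. The difficulty is that $K$ need not be normal. Determinant bounds
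control the associated spectral projection only by $e^{Cnr}$, whereas we can
afford $e^{Cn}$.

\subsection{Merging eigenvalues}

We shall first perturb the operator at random, so that its resolvent has a small
integral along a circle. Regularizing in order to integrate a resolvent is an
idea of Haagerup and Schultz \cite{HS}. Here the perturbation must have low
rank, and we use the following variant of an estimate of Shah and Silwal
\cite{SS}. In this subsection all constants are absolute.

\begin{lem}\label{lem:gauss}
Let $1\leq k\leq N$, and let $3NX_1$ and $3NX_2$ be independent $N\times k$
matrices with independent standard complex Gaussian entries. The event
$\mathcal G=\{\|X_1\|,\|X_2\|\leq2/3\}$ has probability at least $1/2$. If
$\Phi\in\CC^{N\times N}$ has at most $k$ singular values less than
$\epsilon\in(0,1]$, then
\[
  \EE\big[1_{\mathcal G}\,\|(\Phi+X_1X_2^\dagger)^{-1}\|\big]\leq CN^4/\epsilon .
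\]
\end{lem}
\begin{pf}
The first claim is Markov's inequality for the squared Frobenius norms. Next, let
$X_0$ be a standard complex Gaussian $k\times k$ matrix and $\Psi$ a fixed one.
The norm of the $j$-th row of $(\Psi+X_0)^{-1}$ is the inverse of the distance
from the $j$-th column of $\Psi+X_0$ to the span of the others. This distance is
less than $t$ with probability at most $t^2$. Summing over the rows gives
$\EE\|(\Psi+X_0)^{-1}\|\leq2k$.

Let $E_0$ be spanned by $k$ lowest right singular vectors of $\Phi$, and put
$\alpha_2=\|(X_2^\dagger|_{E_0})^{-1}\|$. Then $\EE\alpha_2\leq6Nk$. Write
$x=x_0+x_1$ with $x_0\in E_0$ and $x_1\perp E_0$. On $\mathcal G$,
\[
  \|x_1\|\leq\|\Phi x\|/\epsilon,\qquad
  \|x_0\|\leq\alpha_2\big(\|X_2^\dagger x\|+\|x_1\|\big).
\]
Condition on $X_2$, which almost surely has rank $k$. Choose a $k\times N$ matrix
$O$ with orthonormal rows that vanishes on $\Phi(\ker X_2^\dagger)$. Then
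$O\Phi=\Psi X_2^\dagger$ for some $\Psi$. The vector $b=(\Phi+X_1X_2^\dagger)x$
satisfies $Ob=(\Psi+OX_1)X_2^\dagger x$. With $\alpha_1=\|(\Psi+OX_1)^{-1}\|$, we
have $\EE[\alpha_1\,|\,X_2]\leq6Nk$ and, on $\mathcal G$,
\[
  \|X_2^\dagger x\|\leq\alpha_1\|b\|,\qquad\|\Phi x\|\leq(1+\alpha_1)\|b\| .
\]
Altogether $\|x\|\leq2(1+\alpha_1)(1+\alpha_2)\|b\|/\epsilon$. Take expectations.
\end{pf}

The next result is independent of GOSM and involves only singular values.

\begin{prop}\label{prop:merge}
Let $k,\ell\geq1$ and $n\geq2\ell$ be integers. Let $Y$ be a compact operator of
profile $N=k\ell$ on an infinite dimensional Hilbert space. There are an operator
$\widehat Y$ with $\rank(\widehat Y-Y)\leq4k$ and a monic polynomial $p$ of
degree $n$ such that
\[
  \|p(\widehat Y)\|\leq k^4C^n .
\]
The roots of $p$ and the spectrum of $\widehat Y$ lie in the disc
$|z|\leq3\sigma_{k+1}(Y)$.
\end{prop}
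\begin{pf}
Put $\sigma=\sigma_{k+1}(Y)\leq\ell^2$. Subtract from $Y$ its SVD truncated at
rank $k$. This preserves the profile, so we may assume $\|Y\|=\sigma$, with rank
$3k$ left to spend. Write $Y_1=UV$, where $U$ is an isometry defined on $\CC^N$
and $\sigma_j(V)=\sigma_j(Y_1)$.

\emph{Step 1: choice of a circle.} Let $G(z)=V(z-Y_2)^{-1}U$. By
\eqref{eq:profile}, $\prod_j(1+\sigma_j(G(z)))\leq e^{3N}$ for $|z|\geq2$. So the
function $\varphi(w)=\det(\Id-G(1/w))$ is holomorphic for $|w|<1$, with
$\varphi(0)=1$ and $|\varphi|\leq e^{3N}$ for $|w|\leq1/2$. We use Cartan's
minimum modulus theorem \cite[Chapter I, Theorem 11]{Lev}: if $\varphi$ is
holomorphic for $|w|\leq2e\rho$, $\varphi(0)=1$ and $0<\eta<1$, then
\[
  \log|\varphi(w)|\geq-\Big(2+\log\frac{3e}{2\eta}\Big)
  \log\max_{|w'|=2e\rho}|\varphi(w')|
\]
for $|w|\leq\rho$, outside discs whose radii sum to at most $4\eta\rho$. Taking
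$\rho=1/25$ and $\eta=1/32$, we find $a\in[25,50]$ such that
$|\det(\Id-G(z))|\geq e^{-21N}$ for $|z|=a$. Lemma \ref{lem:det} then gives
\[
  \sigma_k\big((\Id-G(z))^{-1}\big)\leq e^{24\ell}\qquad\text{for }|z|=a .
\]

\emph{Step 2: regularization.} Apply Lemma \ref{lem:gauss} to $\Phi=\Id-G(z)$ and
integrate over the circle. By Fubini's theorem, there is a matrix
$\Xi=X_1X_2^\dagger$ of rank at most $k$ and norm at most $1/2$ such that
\[
  \oint_{|z|=a}\|(\Id+\Xi-G(z))^{-1}\|\,|dz|\leq CN^4e^{24\ell}.
\]
Put $\widetilde Y=Y_2+U(\Id+\Xi)^{-1}V$. Then $\rank(\widetilde Y-Y)\leq k$,
$\|\widetilde Y\|\leq3\sigma$, and $\sigma_j(\widetilde Y)\leq3(N/j)^2$ for
$j\leq N$. Woodbury's formula reads
\[
  (z-\widetilde Y)^{-1}=(z-Y_2)^{-1}
  +(z-Y_2)^{-1}U\,(\Id+\Xi-G(z))^{-1}\,V(z-Y_2)^{-1}.
\]
As $\|V\|\leq\ell^2$ and $N=k\ell$, it follows that
\begin{equation}\label{eq:int}
  \oint_{|z|=a}\|(z-\widetilde Y)^{-1}\|\,|dz|\leq k^4C^\ell .
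\end{equation}
In particular $\widetilde Y$ has no eigenvalue on the circle. The space splits
into the two corresponding spectral subspaces $\sH_{\rm in}$ and
$\sH_{\rm out}$.

\emph{Step 3: merging.} By Weyl's inequality and \eqref{eq:profile}, any product
of at most $N$ eigenvalues of $\widetilde Y$, counted with algebraic
multiplicity, has modulus at most $(3e^2)^N<25^N$. Hence
$\dim\sH_{\rm out}<N$, and the determinant of $\widetilde Y$ on $\sH_{\rm out}$
has modulus at most $25^N$.

Decompose $\sH_{\rm out}$ into cyclic subspaces with monic invariant factors
$f_1,f_2,\dots$, where $f_{j+1}$ divides $f_j$ and the list is padded with ones.
Put $f=f_k$. Then $f^k$ divides the characteristic polynomial on
$\sH_{\rm out}$, all of whose roots have modulus greater than $a$. So
$\deg f\leq\ell$, and the product of the roots of $f$ has modulus at most
$25^\ell$. Consequently $|f(z)|\leq50^\ell$ for $|z|=a$. Also, $f(\widetilde Y)$
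vanishes on every cyclic subspace of index at least $k$.

In each of the first $k$ cyclic subspaces take a basis
$v,\widetilde Yv,\widetilde Y^2v,\dots$ Let $\widehat Y$ send every $\ell$-th
vector of this basis, and also the last one, to zero. Let $\widehat Y$ agree
with $\widetilde Y$ on the remaining basis vectors, on the other cyclic
subspaces and on $\sH_{\rm in}$. Then
$\rank(\widehat Y-\widetilde Y)\leq N/\ell+k=2k$, and $\widehat Y^\ell=0$ on the
first $k$ cyclic subspaces.

Put $p(z)=z^{n-\deg f}f(z)$. Since $n-\deg f\geq\ell$, the operator
$p(\widehat Y)$ vanishes on $\sH_{\rm out}$. It equals $p(\widetilde Y)$ on
$\sH_{\rm in}$. Therefore
\[
  p(\widehat Y)=\frac1{2\pi i}\oint_{|z|=a}p(z)(z-\widetilde Y)^{-1}dz,
\]
and \eqref{eq:int} gives the norm bound. The nonzero roots of $p$ and the nonzero
eigenvalues of $\widehat Y$ are eigenvalues of $\widetilde Y$, which proves the
last assertion.
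\end{pf}

\subsection{Product law}

We return to GOSM. The upper bound holds on any Lipschitz partition, without (F).

\begin{thm}\label{thm:up}
There is $C_0\geq4$ such that, for all $r\geq C_0\kappa^{d-1}$ and $n\geq1$, some
admissible $S_r$ and some $q\in\mathcal P_n$ satisfy
\[
  \cE_n(S_r)\leq\|q(LP^{-1})\|\leq r^4\big(C\varrho(nr)\big)^n .
\]
\end{thm}
\begin{pf}
Put $k=\lfloor r/4\rfloor$. By Proposition \ref{prop:sv} and \eqref{eq:scal}, we
can fix $C_0$ so that $3\sigma_{k+1}(K)\leq1/2$. If $n=1$, take $q(x)=1-x$, and
in Lemma \ref{lem:class} let $-F$ be an SVD of $K$ truncated at rank $r$.

If $n\geq2$, put $\ell=\lfloor n/2\rfloor$, $N=k\ell\geq nr/24$ and
$\lambda=C_1\varrho(N)\leq C\varrho(nr)$. Apply Proposition \ref{prop:merge} to
$Y=K/\lambda$. The operator $F=\lambda\widehat Y-K$ has rank at most $r$, and
$K+F$ has spectral radius at most $1/2$. By Lemma \ref{lem:class},
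$\Id+K+F=LP^{-1}$ for an admissible $S_r$. The roots of $p$ have modulus at most
$1/(2\lambda)$, so $|p(-1/\lambda)|\geq(2\lambda)^{-n}$. The polynomial
$q(x)=p((x-1)/\lambda)/p(-1/\lambda)$ belongs to $\mathcal P_n$, and
$\|q(LP^{-1})\|\leq(2\lambda)^n\|p(\widehat Y)\|\leq r^4(C\lambda)^n$.
\end{pf}

Putting the two bounds together gives the main result.

\begin{thm}\label{thm:law}
Assume (F). If $r\geq C_0\kappa^{d-1}$, $n\geq\log r$ and $n^{d-2}\leq r$, then
\[
  \cE(n,r)^{1/n}\;\asymp\;\sigma_{nr}(S-i\Id)\;\asymp\;
  \frac{\kappa^2}{(nr)^{2/(d-1)}}+\frac{\kappa_*}{(nr)^{1/(d-1)}},
\]
with constants independent of $n$, $r$, $\kappa$, $\kappa_*$ and $\gamma_\star$.
\end{thm}
\begin{pf}
In this range $nr+n^m+\kappa^m\leq3nr$ and $r^4\leq e^{4n}$. So Theorems
\ref{thm:low} and \ref{thm:up} give $\cE(n,r)^{1/n}\asymp\varrho(nr)$.
Proposition \ref{prop:sv} and Corollary \ref{cor:sv} give
$\sigma_{nr}(S-i\Id)\asymp\varrho(nr)$.
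\end{pf}

We do not claim that the bounds match outside this range. Inside it, the
truncated SVD can miss the optimum by a factor that grows faster than any
exponential in $n$.

\begin{cor}\label{cor:gap}
Assume (F), $r\geq C_0\kappa^{d-1}$ and $\sigma_{r+1}(S-i\Id)\leq\gamma_\star/2$.
If $\log r\leq n\leq r^{1/(d-1)}/\log r$, then
\[
  \cE_n(S_r^\svd)\geq(c\,n^s)^n\,\cE(n,r),
\]
where $s=2/(d-1)$ if $\kappa_*=0$, and $s=1/(d-1)$ otherwise.
\end{cor}
\begin{pf}
Here $(n\log2n)^m+\kappa^m\leq Cr$. Theorem \ref{thm:svd} and \eqref{eq:scal}
give $\cE_n(S_r^\svd)^{1/n}\geq c\varrho(r)\geq cn^s\varrho(nr)$. Theorem
\ref{thm:up} gives $\cE(n,r)^{1/n}\leq C\varrho(nr)$.
\end{pf}

\end{document}
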